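\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A short proof of asymptotic normality for the spectral\\ coefficient of determination of an MA($q$) fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a self-contained proof of the central limit theorem of Dette and K\"uhnert for their measure of fit of an MA($q$) model. A sign symmetry controls the error made in passing from the periodogram to independent exponential variables. The estimation error then reduces to one orthogonal sum, from which the asymptotic variance can be read off and to which Lyapunov's theorem applies after blocking.
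\end{abstract}

\section{Introduction}

A moving average model of low order is a convenient description of a stationary time series $(X_k)_{k\in\mathbb Z}$, and it is useful to know how much of the dependence such a model captures. To quantify departures from the hypothesis
\begin{equation}\label{H0}
 H_0:\ (X_k)_{k\in\mathbb Z}\text{ is an MA}(q)\text{ process},
\end{equation}
\citet{DK2026} introduced the coefficient $R_q^2=\|P_qf\|^2/\|f\|^2$, where $f$ is the spectral density and $P_qf$ is its Fourier sum of order $q$. Their test of \eqref{H0} and their order estimator both rest on their Theorem~2.1, which states that a periodogram-based estimator of $R_q^2$ is asymptotically normal.

Their proof first replaces the periodogram by $2\pi f$ times the periodogram of the innovations. This step, known as Bartlett's approximation, is the delicate one: the classical bound at a single frequency \citep[Theorem~10.3.1]{BD1991} only gives an error of the same order as the fluctuations of the estimator. For its justification they refer to \citet{DKV2011}. They go on to apply the limit theorem of \citet{Orey1958} to a vector of $q+2$ statistics, calculate its covariance matrix, prove by a Gram determinant argument that this matrix is positive definite, and evaluate the quadratic form given by the delta method. In related work, the error in Bartlett's approximation is studied by \citet{GK2013} for sums with deterministic weights and by \citet{FMS2002} for nonlinear functionals, while \citet{BCD2018} treat products of adjacent periodograms through cumulants of all orders.

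In this note, we keep Bartlett's approximation as the starting point and simplify the proof in two ways. First, one inequality with \emph{random} weights justifies the approximation for the linear and the quadratic statistics together. Its proof needs no expansion of fourth or eighth moments: we sum the error over time instead of frequency, and all cross terms vanish by a change of sign. Second, we expand the estimator in an orthonormal system before taking any limit. The asymptotic variance is then a sum of squared coefficients, so there is no covariance matrix to calculate or to examine. The only limit theorems we use are those of Lyapunov and Slutsky. Section~\ref{sec:main} contains the statements, and the appendix contains the complete proofs.

\section{Main results}\label{sec:main}

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent standard Gaussian variables, and let
\begin{equation}\label{model}
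 X_t=\sum_{k\in\mathbb Z}\psi_k\varepsilon_{t-k},\qquad \sum_{k\in\mathbb Z}|k||\psi_k|<\infty,
\end{equation}
with real coefficients $\psi_k$ that are not all zero. The spectral density is $f=|\Psi|^2/(2\pi)$, where $\Psi(\lambda)=\sum_k\psi_k\e^{-ik\lambda}$. It is even, nonnegative, Lipschitz continuous and not identically zero; it may have zeros. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([-\pi,\pi])$, and set $\|g\|_{f^2}=\|fg\|$. With the orthonormal functions $\phi_0=1/\sqrt{2\pi}$ and $\phi_\ell(\lambda)=\cos(\ell\lambda)/\sqrt\pi$, $\ell\ge1$, put
\[
 P_qf=\sum_{\ell=0}^q\langle f,\phi_\ell\rangle\phi_\ell,\qquad R_q^2=\frac{\|P_qf\|^2}{\|f\|^2},\qquad q\ge0.
\]

\subsection{Asymptotic limiting distribution}

For a sample size $N\ge5$ and $j\in\mathbb Z$, let $\omega_j=2\pi j/N$, and denote the discrete Fourier transform of a sequence $x$ by
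\[
 d_j(x)=\frac1{\sqrt N}\sum_{t=1}^Nx_t\e^{-it\omega_j}.
\]
In terms of the periodogram $I_N(\omega_j)=|d_j(X)|^2$, the estimator of \citet{DK2026} is $\hat R^2_{N,q}=\sum_{\ell=0}^q\hat T_{N,\ell}^{\,2}/\hat T_N$, where
\begin{equation}\label{stats}
 \hat T_{N,\ell}=\frac2N\sum_{j=1}^{\lfloor N/2\rfloor}I_N(\omega_j)\phi_\ell(\omega_j),\qquad
 \hat T_N=\frac1{\pi N}\sum_{j=1}^{\lfloor N/2\rfloor}I_N(\omega_j)I_N(\omega_{j-1}).
\end{equation}

\begin{theorem}[\citealp{DK2026}]\label{thm}
For every $q\ge0$, as $N\to\infty$,
\[
 \sqrt N\big(\hat R^2_{N,q}-R_q^2\big)\stackrel{d}{\longrightarrow}\mathcal N(0,\sigma_q^2),
\]
where
\begin{equation}\label{var}
 \sigma_q^2=\frac{4\pi}{\|f\|^4}\Big(4\big\|P_qf-R_q^2f\big\|_{f^2}^2+(R_q^2)^2\|f^2\|^2\Big).
\end{equation}
Moreover, $\sigma_q^2>0$ if and only if $R_q^2>0$, and in fact both always hold. Under \eqref{H0}, the variance equals $4\pi\|f^2\|^2/\|f\|^4$.
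\end{theorem}

\begin{remark}\label{rem}
The same proof works if the summability condition in \eqref{model} is weakened to $\sum_k|k|^{1/2}|\psi_k|<\infty$; see Section~\ref{app:rem}. We do not treat the extension to non-Gaussian innovations that \citet{DK2026} sketch in a separate remark.
\end{remark}

\subsection{Approximating the periodogram}

Let $n=\lfloor(N-1)/2\rfloor$, $Z_j=d_j(\varepsilon)$ and $E_j=|Z_j|^2$. The $2n$ vectors $\sqrt{2/N}(\cos t\omega_j)_{t=1}^N$ and $\sqrt{2/N}(\sin t\omega_j)_{t=1}^N$, $1\le j\le n$, are orthonormal. Hence the real and imaginary parts of $Z_1,\dots,Z_n$ are independent $\mathcal N(0,1/2)$ variables, and $E_1,\dots,E_n$ are independent standard exponential variables. For arbitrary $j$, both parts of $Z_j$ are centered Gaussian with variance at most one, so $\Exp|Z_j|^4$ is bounded uniformly in $j$ and $N$. Writing $f_j=f(\omega_j)$, we define the errors $D_j$ by
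\begin{equation}\label{bartlett}
 I_N(\omega_j)=2\pi\,(f_jE_j+D_j).
\end{equation}
For a random variable $V$, let $\|V\|_p=(\Exp|V|^p)^{1/p}$.

\begin{proposition}\label{prop}
There is a constant $C$, depending only on $(\psi_k)$, such that
\begin{equation}\label{single}
 \|D_j\|_2\le CN^{-1/2},\qquad j\in\mathbb Z,
\end{equation}
and such that, for all real measurable functions $W_1,\dots,W_n$ of $(E_1,\dots,E_n)$,
\begin{equation}\label{weighted}
 \Exp\Big|\sum_{j=1}^nW_jD_j\Big|\le C\max_{1\le j\le n}\|W_j\|_4.
\end{equation}
\end{proposition}

Inequality \eqref{single} is the classical bound mentioned in the introduction, and \eqref{weighted} gains a factor $\sqrt N$ over applying it term by term. The proof compares $(X_t)$ with a circular process, which is a standard device \citep[see, e.g.,][Section~2.3]{WAP2015}. We have not seen its combination with sign symmetry used to obtain \eqref{weighted}, although we were unable to compare with the full text of \citet{DKV2011}. Two further ingredients are borrowed. The expansion in Step~1 below is an instance of the decomposition of \citet{Hoeffding1948}, and Step~3 is Bernstein's blocking argument, as used by \citet{HR1948}.

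\appendix
\section{Appendix}

Below, $C$ denotes constants that may change from line to line but do not depend on $N$ or on any summation index.

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

Put $\xi_j=E_j-1$. The variables $\xi_1,\dots,\xi_n$ are independent and centered with unit variance. Therefore
\begin{equation}\label{ons}
 \{\xi_j,\ \xi_j\xi_{j-1}:\ 2\le j\le n\}\quad\text{is an orthonormal system},
\end{equation}
because a product of two distinct members contains some $\xi_i$ exactly once. For an even Lipschitz function $g$, define
\[
 L(g)=\frac{4\pi}N\sum_{j=2}^ng(\omega_j)\xi_j,\qquad
 Q(g)=\frac{4\pi}N\sum_{j=2}^ng(\omega_j)\xi_j\xi_{j-1}.
\]
Both are $\OP(N^{-1/2})$ by \eqref{ons}. We shall also use the Riemann sum approximation
\begin{equation}\label{riemann}
 \frac{4\pi}N\sum_{j=2}^ng(\omega_j)=\int_{-\pi}^\pi g(\lambda)\,\mathrm d\lambda+O(N^{-1}).
\end{equation}

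\medskip
\noindent{\it Step~1.} We expand the statistics in \eqref{stats}. By \eqref{bartlett} and \eqref{single}, $\|I_N(\omega_j)\|_2\le C$. Restricting the sums to $2\le j\le n$ removes at most two terms, and thus changes each statistic by $\OP(N^{-1})$. Now \eqref{bartlett}, \eqref{riemann} and \eqref{weighted} with the weights $\phi_\ell(\omega_j)$ give
\begin{equation}\label{lin}
 \hat T_{N,\ell}=\langle f,\phi_\ell\rangle+L(f\phi_\ell)+\OP(N^{-1}).
\end{equation}
For $\hat T_N$, write
\[
 \frac{I_N(\omega_j)I_N(\omega_{j-1})}{4\pi^2}
 =f_jf_{j-1}E_jE_{j-1}+(f_{j-1}E_{j-1})D_j+(f_jE_j)D_{j-1}+D_jD_{j-1}.
\]
Summed over $2\le j\le n$, the second and third terms are $\OP(1)$ by \eqref{weighted}, with the factors in parentheses as weights. The sum of the last terms is $\OP(1)$ by \eqref{single} and the Cauchy--Schwarz inequality. In the first term, $E_jE_{j-1}=(1+\xi_j)(1+\xi_{j-1})$, and $f_j-f_{j-1}=O(N^{-1})$ uniformly in $j$. Hence
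\begin{align}
 \hat T_N&=\frac{4\pi}N\sum_{j=2}^n\big(f_j^2+f_j^2\xi_j+f_{j-1}^2\xi_{j-1}+f_j^2\xi_j\xi_{j-1}\big)+\OP(N^{-1})\notag\\
 &=\|f\|^2+2L(f^2)+Q(f^2)+\OP(N^{-1}),\label{quad}
\end{align}
by \eqref{riemann} and a shift of the index in the third summand.

\medskip
\noindent{\it Step~2.} We form the ratio and read off the variance. Squaring \eqref{lin} and summing over $\ell$ yields
\[
 \sum_{\ell=0}^q\hat T_{N,\ell}^{\,2}=\|P_qf\|^2+2L(fP_qf)+\OP(N^{-1}).
\]
Subtract $R_q^2$ times \eqref{quad}, so that the constants cancel, and divide by $\hat T_N=\|f\|^2+\OP(N^{-1/2})$. The result is
\begin{equation}\label{expansion}
 \hat R^2_{N,q}-R_q^2=L(a)+Q(b)+\OP(N^{-1}),\qquad
 a=\frac{2f(P_qf-R_q^2f)}{\|f\|^2},\quad b=-\frac{R_q^2f^2}{\|f\|^2}.
\end{equation}
By \eqref{ons} and \eqref{riemann}, the centered variable $S_N=\sqrt N\,(L(a)+Q(b))$ satisfies
\[
 \Exp S_N^2=\frac{16\pi^2}N\sum_{j=2}^n\big(a^2(\omega_j)+b^2(\omega_j)\big)
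 \longrightarrow4\pi\big(\|a\|^2+\|b\|^2\big),
\]
and this limit is exactly \eqref{var}. Since $f$ is continuous, nonnegative and not identically zero, $\langle f,\phi_0\rangle>0$. Thus $R_q^2>0$, and $\sigma_q^2\ge4\pi\|b\|^2>0$. Under \eqref{H0} we have $P_qf=f$ and $R_q^2=1$, so $a=0$ and $\sigma_q^2=4\pi\|f^2\|^2/\|f\|^4$.

\medskip
\noindent{\it Step~3.} It remains to show that $S_N$ is asymptotically normal. We have
\[
 S_N=\sum_{j=2}^n\eta_j,\qquad \eta_j=\frac{4\pi}{\sqrt N}\,\xi_j\big(a(\omega_j)+b(\omega_j)\xi_{j-1}\big),
\]
where the $\eta_j$ are centered and orthogonal, and $\|\eta_j\|_4\le CN^{-1/2}$. Let $m=\lceil N^{1/4}\rceil$. The terms whose index is a multiple of $m$ have a sum of variance $O(1/m)$. Group the other terms into the block sums $B_r$ over $rm<j<(r+1)m$, $0\le r\le n/m$. These are independent, because $B_r$ involves only the $\xi_j$ with $rm\le j<(r+1)m$. Orthogonality and the triangle inequality in $L^4$ give, respectively,
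\[
 \sum_r\Exp B_r^2=\Exp S_N^2+O(1/m)\longrightarrow\sigma_q^2,\qquad
 \sum_r\Exp B_r^4\le C\,\frac Nm\cdot\frac{m^4}{N^2}\longrightarrow0.
\]
By Lyapunov's theorem, $\sum_rB_r$ converges in distribution to $\mathcal N(0,\sigma_q^2)$. By Slutsky's theorem and \eqref{expansion}, so do $S_N$ and $\sqrt N(\hat R^2_{N,q}-R_q^2)$.\hfill\qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Let $(\varepsilon_t^\circ)_{t\in\mathbb Z}$ be the $N$-periodic extension of $\varepsilon_1,\dots,\varepsilon_N$, and set
\[
 Y_t=\sum_k\psi_k\varepsilon^\circ_{t-k},\qquad \Delta_t=X_t-Y_t.
\]
For each $k$, we have $\varepsilon_{t-k}=\varepsilon^\circ_{t-k}$ for all but at most $|k|$ indices $t\in\{1,\dots,N\}$. Therefore
\begin{equation}\label{delta}
 \sum_{t=1}^N\|\Delta_t\|_4\le2\|\varepsilon_0\|_4\sum_k|k||\psi_k|\le C,
 \qquad\text{and so}\qquad\|d_j(\Delta)\|_4\le CN^{-1/2}.
\end{equation}
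By periodicity, $U_j=d_j(Y)$ equals $\Psi(\omega_j)Z_j$. In particular, $|U_j|^2=2\pi f_jE_j$ and $\|U_j\|_4\le C$. Since $d_j(X)=U_j+d_j(\Delta)$,
\begin{equation}\label{D}
 2\pi D_j=2\operatorname{Re}\big(\overline{U_j}\,d_j(\Delta)\big)+|d_j(\Delta)|^2,
\end{equation}
and \eqref{single} follows from \eqref{delta} and the Cauchy--Schwarz inequality.

For \eqref{weighted}, we may assume by scaling that $\|W_j\|_4\le1$ for all $j$. The last term in \eqref{D} contributes at most $\sum_{j=1}^n\|W_j\|_2\|d_j(\Delta)\|_4^2\le C$. For the first term, we exchange the sums over frequency and time:
\[
 \sum_{j=1}^nW_j\overline{U_j}\,d_j(\Delta)=\sum_{t=1}^N\Delta_tG_t,\qquad
 G_t=\frac1{\sqrt N}\sum_{j=1}^nW_j\overline{U_j}\,\e^{-it\omega_j}.
\]
Replacing one $Z_j$ by $-Z_j$ preserves the law of $(Z_1,\dots,Z_n)$. It changes the sign of $U_j$, and leaves all weights and all other $U_k$, $1\le k\le n$, unchanged. Hence $\Exp(W_jW_k\overline{U_j}U_k)=0$ for $j\ne k$, and
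\[
 \|G_t\|_2^2=\frac1N\sum_{j=1}^n\Exp\big(W_j^2|U_j|^2\big)\le C.
\]
Finally, by the Cauchy--Schwarz inequality and \eqref{delta},
\[
 \Exp\Big|\sum_{t=1}^N\Delta_tG_t\Big|\le\sum_{t=1}^N\|\Delta_t\|_2\|G_t\|_2\le C,
\]
which proves \eqref{weighted}.\hfill\qed

\subsection{Proof of Remark \ref{rem}}\label{app:rem}

This section is not needed for Theorem~\ref{thm}. Assume only that $\sum_k|k|^{1/2}|\psi_k|<\infty$, and let $\beta_N=1+\sum_k\min(|k|,N)|\psi_k|$. Since $\min(|k|,N)\le(|k|N)^{1/2}$, dominated convergence gives $\beta_N=o(\sqrt N)$. The stronger condition in \eqref{model} was used only for the two bounds in \eqref{delta} and for the Lipschitz continuity of $f$.

The first bound in \eqref{delta} becomes $C\beta_N$ by the same count. The second remains true as stated, by the argument of \citet[Theorem~10.3.1]{BD1991}. Indeed, $\sum_{t=1}^N(\varepsilon_{t-k}-\varepsilon_{t-k}^\circ)\e^{-it\omega_j}$ is a difference of two sums, each of at most $|k|$ distinct innovations with coefficients of modulus one. Its $L^4$-norm is therefore at most $C|k|^{1/2}$, and $\|d_j(\Delta)\|_4\le CN^{-1/2}\sum_k|k|^{1/2}|\psi_k|$. Thus \eqref{single} is unchanged, and \eqref{weighted} holds with $C\beta_N$ in place of $C$.

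Next, for $|\lambda-\mu|\le2\pi/N$,
\[
 |\Psi(\lambda)-\Psi(\mu)|\le\sum_k|\psi_k|\min\big(2,\,2\pi|k|/N\big)\le2\pi\beta_N/N.
\]
Hence $f_j-f_{j-1}=O(\beta_N/N)$, and \eqref{riemann} holds with error $O(\beta_N/N)$ for the functions $f\phi_\ell$, $f^2$, $a^2$ and $b^2$ to which it was applied. Every remainder $\OP(N^{-1})$ in Section~\ref{app:thm} now becomes $\OP(\beta_N/N)=o_{\mathbb P}(N^{-1/2})$, and the rest of the proof is unchanged.\hfill\qed

\end{document}
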